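# GLOBALLY CONVERGENT PRIMAL SUBSPACE CORRECTION FOR TOTAL VARIATION DENOISING AND THE NUMBER OF SUBSPACES IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact subspace minimization is studied for the $L^1$-$L^2$-TV denoising energy on the unit cube in dimension $d\ge2$, with data in $[0,1]$ and fidelity weights bounded by $\Lambda$. For $\Lambda^{-d}\le\theta<1$, a finite, data-independent family of subspaces is constructed, each of which fully resolves at most a fraction $\theta$ of the domain. With this family the greedy, parallel and randomized primal methods converge linearly in energy to the global minimum. This holds in $BV$ for the isotropic and the anisotropic total variation, and uniformly in the mesh size for anisotropic finite differences. The family has $\exp(O(\Lambda^d\theta^{1-d}))$ members. For anisotropic differences on fine grids, large $\Lambda$ and $\theta\le1/4$, the order of this exponent is optimal among all families of subspaces of comparable dimension. If the $L^2$-term is present, $O(\theta^{-2})$ subspaces read off from the iterate give linear convergence near the solution. For isotropic forward differences in the plane and large $\Lambda$, every finite family of subspaces of at most one third of the full dimension can stall, while the new family reaches the minimum up to $O(\sqrt h)$.

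**Key words.** subspace correction, domain decomposition, total variation, combined $L^1/L^2$ data-fidelity, linear convergence, lower bounds

**AMS subject classifications.** 49M27, 65K10, 65N55, 68U10

## 1. Introduction

A subspace correction method minimizes an energy by repeatedly solving smaller problems, in which the iterate may only change within a given subspace. Global convergence is well understood if the energy is smooth [21], or if its non-smooth part is additive with respect to the splitting [22]. The total variation (TV) has neither property.

Primal domain and wavelet decompositions for TV minimization were introduced in [9, 10, 11]. Hintermüller and Langer [13] treated arbitrary splittings and a combined $L^1/L^2$ data term. They proved that the energy decreases and estimated the distance from a limit point to the minimizer by a Lagrange multiplier. They left open whether global convergence can be guaranteed without restrictive assumptions, either in function space or on a grid with $d>1$. They also observed that the remaining error shrinks when the resolution is increased.

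Counterexamples for particular splittings [9, 18] then led the field to decompose the dual problem [6, 12, 14, 20], or to derive primal subproblems from a dual decomposition [16, 18]; see the recent account in [17]. The rates established there are sublinear, or linear down to a positive threshold [20]. Primal methods with solution-dependent spaces include the multilevel method of [5], cut pursuit [15], and the conditional gradient method of [8]. The last two compute global graph cuts, and [8] obtains an asymptotic linear rate in the plane under structural assumptions on the minimizer.

The counterexamples do not tell us whether the primal method itself is at fault or only the subspaces that were tried. We settle this for denoising on a cube, with data in $[0,1]$, fidelity weights bounded by $\Lambda$, and a resolved fraction $\theta\ge\Lambda^{-d}$.

1. There is a fixed finite family of subspaces such that, at every point, one of them removes a fraction $c\theta^3$ of the energy gap (Theorem 4.3). The unmodified primal algorithms therefore converge to the global minimum, in $BV$ and on anisotropic grids. The rate is linear for the greedy, parallel and randomized versions. It is $O(1/n)$ for the cyclic version if the $L^2$-term is present.
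2. On fine anisotropic grids with $N$ pixels, for large $\Lambda$ and $\theta\le1/4$, the least number of subspaces of dimension at most $2\theta N$ that never stalls is $\exp(\Theta(\Lambda^d\theta^{1-d}))$ (Theorem 5.3). The lower bound allows arbitrary linear subspaces.
3. If the $L^2$-term is present, $O(\theta^{-2})$ subspaces built from the level sets of the iterate give the contraction factor $1-c\theta$ in a data-dependent neighborhood of the minimizer (Theorem 4.6). No non-degeneracy assumption is needed.
4. For the isotropic discretization used in [13], with $d=2$ and large $\Lambda$, no finite family of subspaces of dimension at most $N/3$ is exact (Theorem 5.4). Our family is exact up to $O(\sqrt h)$ in every dimension (Theorem 5.5). For this family, the resolution effect is thus a theorem.

The fixed family is far too large for computation, and the second result shows that this cannot be avoided. We report no numerical experiments.

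The proof cuts the error into intensity layers, over which the total variation is additive. Each layer is locally constant outside a small set, and such sets can be drawn from a finite list. Several ingredients are borrowed. The level set approach to TV minimization is classical [3], as are the density estimates [4, 19]. We regularize the iterate by a penalized minimization in the spirit of the selection principle of [7]. Coarse spaces with one fully resolved part appear in [2].

Section 2 introduces the subspaces and algorithms, and Section 3 collects the tools. Convergence is proved in Section 4. Finite differences and the lower bounds are treated in Section 5.

## 2. Problem Statement

Let $\Omega=(0,1)^d$ with $d\ge2$. We write $TV(u)=|Du|(\Omega)$, where $|\cdot|$ is either the Euclidean norm (isotropic case) or the $\ell^1$-norm (anisotropic case) on $\mathbb R^d$. We minimize over $L^1(\Omega)$ the energy
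$$
J(u)=\alpha_1\|u-g_1\|_1+\alpha_2\|u-g_2\|_2^2+TV(u)=:\int_\Omega F(x,u)\,dx+TV(u) \tag{2.1}
$$
under the following assumption.

**(A)** The data $g_1,g_2$ take values in $[0,1]$, $\alpha_1,\alpha_2\ge0$, $\alpha_1+\alpha_2>0$, $0<\theta<1$, and $\Lambda\ge\max\{\alpha_1+2\alpha_2,\ \theta^{-1/d}\}$.

The sublevel sets of $J$ are compact in $L^1$, so $J$ attains its minimum on every closed affine subspace that meets $\operatorname{Dom}J$. We denote the global minimum by $J^*$ and a minimizer by $y$. Unless stated otherwise, constants $c,C>0$ depend only on $d$.

### 2.1. Composite Subspaces

Let $\varepsilon$ be the largest power of $2$ with $\varepsilon\le c_0\theta/\Lambda$. Here $c_0=c_0(d)\le 1/4$ is a small constant, subject to finitely many restrictions below.

**Definition 2.1.** *Partition $\Omega$ into at most $\theta\varepsilon^{-d}$ dyadic cubes of side at least $\varepsilon$, and mark some of them, of total volume at most $\theta$. The associated composite subspace consists of all $v\in L^1(\Omega)$ that are constant on each unmarked cube. We write $\mathcal V$ for the family of all composite subspaces and $M$ for its cardinality.*

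The family depends only on $d,\theta,\Lambda$. A marked partition is a tree with at most $2\theta\varepsilon^{-d}$ nodes, each labelled split, marked or unmarked. Listing the labels in depth-first order gives
$$
\log M\le C\theta\varepsilon^{-d}\le C\Lambda^d\theta^{1-d}. \tag{2.2}
$$

### 2.2. Subspace Correction Algorithms

For $u\in\operatorname{Dom}J$ and a closed subspace $V$, let
$$
s_V(u)\in\arg\min_{v\in V}J(u+v),\qquad G_V(u)=J(u)-J(u+s_V(u)).
$$
Starting from any $u^{(0)}\in\operatorname{Dom}J$, we consider four algorithms.

- *Greedy:* $u^{(n+1)}=u^{(n)}+s_V(u^{(n)})$, where $V\in\mathcal V$ maximizes $G_V(u^{(n)})$.
- *Randomized:* the same update, with $V$ drawn independently and uniformly from $\mathcal V$.
- *Parallel:* $u^{(n+1)}=u^{(n)}+M^{-1}\sum_{V\in\mathcal V}s_V(u^{(n)})$.
- *Cyclic:* $u^{(n+1)}$ arises from $u^{(n)}$ by correcting successively in all $V\in\mathcal V$.

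The last two are the algorithms (2.3) and (2.2) of [13], with $M$ subspaces in place of two.

## 3. Notations and Auxiliary Results

Distances refer to the maximum norm, and $Q_r(x)$ is the set of points of $\Omega$ at distance less than $r$ from $x$. We use the coarea formula and the relative isoperimetric inequality as in [1].

A *cutoff* is a Lipschitz function $\psi:\Omega\to[0,1]$. We set
$$
J_\psi(a)=\int\psi\,d|Da|+\int\psi F(x,a)\,dx .
$$
The product rule and the convexity of $F$ give the gluing inequality
$$
J(\psi a+(1-\psi)b)\le J_\psi(a)+J_{1-\psi}(b)+\int|\nabla\psi|\,|a-b|\,dx. \tag{3.1}
$$
It also holds with $F$ omitted.

Let $\rho$ be the largest power of $2$ with $\rho\le\theta^{1/d}/2$. Let $\Sigma_\rho$ be the union of the interior faces of the grid of width $\rho$, and let $\chi_j$ be the multilinear hat functions of this grid. There are at most $C/\theta$ of them, and
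$$
\sum_j\chi_j=1,\qquad \sum_j|\nabla\chi_j|\le\frac{2d}\rho\le\frac\mu2,\qquad\text{where }\mu:=16d\Lambda. \tag{3.2}
$$
Marking the cubes in $\operatorname{supp}\chi_j$ yields a space $V_j\in\mathcal V$ that contains all functions supported there.

Let $\Sigma=\emptyset$ or $\Sigma=\Sigma_\rho$. We call $a\in BV(\Omega)$ *$\kappa$-regular off $\Sigma$* if
$$
\int\psi\,d|Da|\le\int\psi\,d|Db|+\int(|\nabla\psi|+\kappa\psi)\,|a-b|\,dx \tag{3.3}
$$
for all $b\in BV(\Omega)$ and all cutoffs $\psi$ vanishing on $\Sigma$. For $\Sigma=\emptyset$ we say *$\kappa$-regular*. By gluing, $a$ is $\kappa$-regular if $TV(a)\le TV(a+v)+\kappa\|v\|_1$ for all $v\in BV(\Omega)$.

The *level sets* of $a$ are the sets $\{a>t\}$ and $\{a\ge t\}$ with $t\in[-\infty,\infty]$. For $E\subset\Omega$ put
$$
\Gamma(E)=\{x\in\bar\Omega:\ 0<|E\cap Q_r(x)|<|Q_r(x)|\text{ for all }r>0\}.
$$
On a connected open set that avoids $\Gamma(E)$, the function $1_E$ is constant a.e.

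**Lemma 3.1.** *There is $c_1=c_1(d)\in(0,1)$ with the following property. Let $\kappa\ge\Lambda$, let $a$ be $\kappa$-regular off $\Sigma$, and let $E$ be a level set of $a$.*

*(i) If $x\in\Gamma(E)$, $r\le c_1/\kappa$ and $\operatorname{dist}(x,\Sigma)\ge r$, then both $Q_r(x)\cap E$ and $Q_r(x)\setminus E$ have measure at least $c_1r^d$.*

*(ii) For every dyadic $r\le1$, at most $C\kappa r^{1-d}$ dyadic cubes of side $r$ lie within distance $2r$ of $\Gamma(E)$.*

The proof follows standard lines and is given in Appendix A. The next lemma supplies the additivity that spatial splittings lack.

**Lemma 3.2.** *Let $-\infty=t_0<\dots<t_K=\infty$, and let $T_k$ denote truncation to $[t_{k-1},t_k]$. For $a,b\in\operatorname{Dom}J$ put $w_k=T_kb-T_ka$. Then*
$$
\sum_{k=1}^K\big(J(a+w_k)-J(a)\big)\le J(b)-J(a).
$$

*Proof.* The coarea formula gives $TV(a-T_ka)=TV(a)-TV(T_ka)$ and $\sum_kTV(T_ka)=TV(a)$, and likewise for $b$. Hence
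$$
TV(a+w_k)-TV(a)\le TV(T_kb)-TV(T_ka),
$$
and the right-hand sides add up to $TV(b)-TV(a)$. At each point we have $w_k=\lambda_k(b-a)$ with $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. By convexity, $F(x,a+w_k)-F(x,a)\le\lambda_k(F(x,b)-F(x,a))$. Summation and integration finish the proof. □

## 4. Convergence of the Subspace Correction Methods

### 4.1. A Descent Inequality

The level sets of an iterate $u$ may be arbitrarily rough. In the analysis we therefore compare $u$ with
$$
\tilde u\in\arg\min_a\ \{J(a)+\mu\|a-u\|_1\}.
$$
The algorithms never compute $\tilde u$. By its definition and the triangle inequality,
$$
D:=J(u)-J(\tilde u)\ge\mu\|\tilde u-u\|_1,\qquad J(\tilde u)\le J(a)+\mu\|a-\tilde u\|_1\quad\text{for all }a. \tag{4.1}
$$

**Lemma 4.1.** *Each $a\in\{\tilde u,y\}$ is $4\mu$-regular and satisfies $2\alpha_2|a-g_2|\le2\mu$ a.e.*

*Proof.* The function $a$ minimizes $TV+\int f(x,\cdot)\,dx+\alpha_2\|\cdot-g_2\|_2^2$ for some $f$ that is convex and $(\alpha_1+\mu)$-Lipschitz in its second argument. Suppose $\alpha_2>0$. The full integrand increases strictly as its argument moves further than $(\alpha_1+\mu)/(2\alpha_2)$ away from $[0,1]$, and truncation does not increase $TV$. Thus $2\alpha_2|a-g_2|\le2\alpha_2+\alpha_1+\mu\le2\mu$.

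For bounded $v\in BV$, convexity and minimality give
$$
TV(a+v)-TV(a)\ge\lim_{\tau\downarrow0}\frac{TV(a+\tau v)-TV(a)}{\tau}\ge-(\alpha_1+3\mu)\|v\|_1 .
$$
General $v$ are handled by truncation. □

We now find a subspace that is effective at $\tilde u$ and remains so under perturbations of $\tilde u$ in $L^1$.

**Lemma 4.2.** *There are $V\in\mathcal V$, a function $w\in V$ with $|w|\le|y-\tilde u|$, and a cutoff $\psi$ such that for every $u'\in\operatorname{Dom}J$ the function $v=w+\psi(\tilde u-u')$ lies in $V$ and*
$$
J(u'+v)-J(u')\le-\frac\theta5\big(J(\tilde u)-J^*\big)+\frac C\varepsilon\|\tilde u-u'\|_1 .
$$

*Proof. Step 1: the layer.* Let $\nu$ be the sum of the distributions of $\tilde u$ and $y$, which is a measure of mass $2$ on $\mathbb R$. As finite thresholds take the distinct numbers among $\inf\{t:\nu((-\infty,t])\ge k\theta/2\}$ with $0<k\theta/2<2$. This produces $K\le5/\theta$ layers, and each *open* interval $(t_{k-1},t_k)$ has $\nu$-measure at most $\theta/2$. In particular, large plateaus sit at thresholds and do not count.

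By Lemma 3.2 there is a layer $(t,t')$ whose function $w=w_k$ satisfies
$$
J(\tilde u+w)-J(\tilde u)\le-\frac\theta5\big(J(\tilde u)-J^*\big). \tag{4.2}
$$

*Step 2: the subspace.* Let $\Gamma$ be the union of the four sets $\Gamma(\{a>t\})$ and $\Gamma(\{a\ge t'\})$ with $a\in\{\tilde u,y\}$. Starting from $\Omega$, subdivide every dyadic cube of side greater than $\varepsilon$ that lies within distance $2\varepsilon$ of $\Gamma$. The final cubes within distance $2\varepsilon$ of $\Gamma$ have side $\varepsilon$, and we mark them.

Consider any other final cube. On its open $2\varepsilon$-neighborhood, each $a\in\{\tilde u,y\}$ satisfies one of the relations $a\le t$, $t<a<t'$, $a\ge t'$ almost everywhere. We mark the cube if the middle relation holds for $\tilde u$ or for $y$. Then $w$ is constant on the $2\varepsilon$-neighborhood of every unmarked cube.

By Lemmas 4.1 and 3.1(ii), the marked volume is at most $\theta/2+C\mu\varepsilon$. The number of cubes is at most
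$$
1+C\mu\sum_{r\ge\varepsilon\text{ dyadic}}r^{1-d}\le C\mu\varepsilon^{1-d}.
$$
Since $\mu\varepsilon\le16dc_0\theta$, the partition defines a space $V\in\mathcal V$ if $c_0$ is small.

Let $\psi(x)=\min\{1,\delta(x)/\varepsilon\}$, where $\delta(x)$ is the distance from $x$ to the unmarked cubes. Then $v\in V$, $|\nabla\psi|\le C/\varepsilon$, and $Dw=0$ on a neighborhood of $\{\psi<1\}$.

*Step 3: transfer to $u'$.* Put $e=\tilde u-u'$. Since $u'+v=\psi(\tilde u+w)+(1-\psi)(u'+w)$, inequality (3.1) gives
$$
J(u'+v)\le J_\psi(\tilde u+w)+J_{1-\psi}(u'+w)+\frac C\varepsilon\|e\|_1. \tag{4.3}
$$
Inserting $a=\psi u'+(1-\psi)\tilde u$ into (4.1) and using (3.1) again, we obtain
$$
J_\psi(\tilde u)\le J_\psi(u')+\Big(\frac C\varepsilon+\mu\Big)\|e\|_1. \tag{4.4}
$$
Adding $w$ does not change the variation part of $J_{1-\psi}$. Moreover, by Lemma 4.1,
$$
F(x,u'+w)-F(x,u')-F(x,\tilde u+w)+F(x,\tilde u)\le(2\alpha_1+2\alpha_2|w|)\,|e|\le C\mu|e| .
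$$
Hence
$$
J_{1-\psi}(u'+w)-J_{1-\psi}(u')\le J_{1-\psi}(\tilde u+w)-J_{1-\psi}(\tilde u)+C\mu\|e\|_1. \tag{4.5}
$$
We add (4.3)–(4.5) and use $\mu\le C/\varepsilon$. This gives
$$
J(u'+v)-J(u')\le J(\tilde u+w)-J(\tilde u)+C\varepsilon^{-1}\|e\|_1,
$$
and (4.2) completes the proof. □

**Theorem 4.3.** *Under (A), every $u\in\operatorname{Dom}J$ satisfies*
$$
\max_{V\in\mathcal V}G_V(u)\ge c\,\theta^3\big(J(u)-J^*\big).
$$

*Proof.* Call the maximum $G$, and let $e=\tilde u-u$. By (3.1), (3.2) and (4.1),
$$
\sum_j\big(J(u+\chi_je)-J(u)\big)\le-D+\frac\mu2\|e\|_1\le-\frac D2. \tag{4.6}
$$
Since $\chi_je\in V_j$ and there are at most $C/\theta$ terms, we have $D\le CG/\theta$. Lemma 4.2 with $u'=u$, together with $\mu\varepsilon\ge c\theta$, yields
$$
\frac\theta5\big(J(\tilde u)-J^*\big)\le G+\frac{CD}{\mu\varepsilon}\le\frac{CG}{\theta^2}.
$$
Therefore $J(u)-J^*=D+J(\tilde u)-J^*\le C\theta^{-3}G$. □

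### 4.2. Rates of Convergence

**Theorem 4.4.** *Assume (A), and let $\gamma_n=J(u^{(n)})-J^*$.*

*(i) The greedy algorithm satisfies $\gamma_n\le(1-c\theta^3)^n\gamma_0$.*

*(ii) The parallel algorithm satisfies $\gamma_n\le(1-c\theta^3/M)^n\gamma_0$. The randomized algorithm satisfies the same bound in expectation.*

*(iii) If $\alpha_2>0$, the cyclic algorithm satisfies $\gamma_n\le C'/n$, where $C'$ depends only on $d,\theta,\Lambda,\alpha_2$ and $J(u^{(0)})$.*

*If $\alpha_2>0$, then also $\alpha_2\|u^{(n)}-y\|_2^2\le\gamma_n$.*

*Proof.* Parts (i) and (ii) follow from Theorem 4.3 and the convexity of $J$. The last claim follows from strong convexity.

For (iii), fix a sweep, with end point $u$ and total energy decrease $\delta$. The constant $C'$ may change from line to line. By strong convexity, each correction $v$ in the sweep satisfies $\alpha_2\|v\|_2^2\le\delta$. So all intermediate iterates lie within $C'\sqrt\delta$ of $u$ in $L^2$.

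We first show that localized energies cannot grow much. Let $a\mapsto a+v$ be a step in a space $V$, and let $\chi=\chi_j$. Let $v_0$ equal $v$ on the unmarked cubes of $V$ and zero elsewhere. Then $TV(\chi v_0)\le C\|v\|_1/\varepsilon$, and $(1-\chi)v+\chi v_0\in V$. Minimality and (3.1) give
$$
J(a+v)\le J(a+(1-\chi)v)+C'\sqrt\delta\le J_\chi(a)+J_{1-\chi}(a+v)+C'\sqrt\delta .
$$
That is, $J_\chi(a+v)\le J_\chi(a)+C'\sqrt\delta$.

Let $\tilde u$ and $D$ be associated with $u$, and let $a_j$ be the iterate directly after the step in $V_j$. Comparing $a_j$ with $\chi_j\tilde u+(1-\chi_j)a_j$ gives
$$
J_{\chi_j}(a_j)\le J_{\chi_j}(\tilde u)+\int|\nabla\chi_j|\,|\tilde u-a_j|\,dx .
$$
By the previous paragraph, we may replace $a_j$ by $u$ at the cost of $C'\sqrt\delta$. Summation over $j$ gives $D\le D/2+C'\sqrt\delta$.

Now apply Lemma 4.2, taking for $u'$ the iterate directly after the step in the space $V$ of that lemma. Since $G_V(u')=0$, we get $J(\tilde u)-J^*\le C'\sqrt\delta$. Altogether $\gamma_{n+1}^2\le C'(\gamma_n-\gamma_{n+1})$. Distinguishing whether $\gamma_{n+1}\le\gamma_n/2$, we find $1/\gamma_{n+1}-1/\gamma_n\ge\min\{1/\gamma_0,1/(2C')\}$. This proves (iii). □

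The same subspaces also handle a blur in the quadratic term.

**Corollary 4.5.** *Let $\alpha_2>0$, and let $T:L^1(\Omega)\to L^2(\Omega)$ be bounded with $T1\ne0$. Let $J_T$ be the energy (2.1) with $\|u-g_2\|_2$ replaced by $\|Tu-g_2\|_2$. If*
$$
\Lambda\ge\max\big\{\theta^{-1/d},\ \alpha_1+2\|T\|(\alpha_2J_T(u^{(0)}))^{1/2}\big\},
$$
*then the greedy algorithm for $J_T$ converges to $\min J_T$ at the rate $O(1/n)$.*

*Proof.* The sublevel sets of $J_T$ are bounded in $BV$. For $J_T(u)\le J_T(u^{(0)})$, the function $p_u=2\alpha_2T^*(Tu-g_2)$ satisfies $\alpha_1+\|p_u\|_\infty\le\Lambda$. Hence a minimizer $y$ of $J_T$ is $\Lambda$-regular.

Let $J^u$ be the energy with $F(x,s)=\alpha_1|s-g_1|+p_us$, which is convex and $\Lambda$-Lipschitz in $s$. The associated $\tilde u$ exists, is $4\mu$-regular, and satisfies $(\mu-\Lambda)\|\tilde u-u\|_1\le TV(u)$. The proofs of Lemma 4.2 and Theorem 4.3 apply with $J^u(y)$ in place of $J^*$; if $J^u(\tilde u)<J^u(y)$, then (4.6) alone suffices.

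We obtain $v$ in some $V\in\mathcal V$, with $\|v\|_1\le R$ uniformly in $u$, such that
$$
J^u(u+v)-J^u(u)\le-c\theta^3\big(J^u(u)-J^u(y)\big)\le-c\theta^3\gamma,\qquad\gamma:=J_T(u)-J_T(y).
$$
Thus $J_T(u+\tau v)\le J_T(u)-c\theta^3\gamma\tau+\alpha_2\|T\|^2R^2\tau^2$ for $0\le\tau\le1$. Optimizing $\tau$ gives a decrease of at least a fixed multiple of $\gamma^2$, which implies the rate. □

### 4.3. An Adaptive Method with Few Subspaces

Near the solution, the relevant subspaces can be read off from the iterate. Let $K=\lceil12/\theta\rceil$. For a dyadic cube $Q$ of side $\varepsilon$, let $\hat Q$ be its open $\varepsilon$-neighborhood in $\Omega$. One iteration of the *adaptive algorithm* consists of three steps.

1. Truncate the iterate to $[0,1]$. Then minimize successively on each cube of the grid of width $\rho$, keeping the values outside that cube fixed. Call the result $u$.
2. For $k=1,\dots,K$, consider the level sets of $u$ with measure in $[\frac{k-2}K,\frac{k+1}K]$. If there are none, put $\omega_k=\emptyset$. Otherwise let $A_k$ be the smallest and $B_k$ the largest of them. Let $\omega_k$ be the union of the cubes $Q$ for which, up to null sets, $\hat Q$ is neither contained in $A_k$ nor disjoint from $B_k$.
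3. Let $W_{kl}$ be the space of functions that are constant on each cube $Q$ outside $\omega_k\cup\omega_l$. Apply to $u$ the best of the $K^2$ corrections $s_{W_{kl}}(u)$.

**Theorem 4.6.** *Assume (A) and $\alpha_2>0$. In every iteration, $|\omega_k\cup\omega_l|\le\theta$. Moreover, there is $\bar\gamma>0$, depending on the data and the parameters, such that $\gamma_n<\bar\gamma$ implies $\gamma_{n+1}\le(1-\frac1{2K})\gamma_n$.*

*Proof.* Step 1 does not increase $J$, and by truncation all its local minimizers take values in $[0,1]$. As in Lemma 4.1, each local minimizer satisfies (3.3) with $\kappa=\Lambda$ for cutoffs vanishing outside its open cube. This inequality involves only values in that cube, and these are not changed later. Hence $u$ is $\Lambda$-regular off $\Sigma_\rho$.

A cube of $\omega_k$ either lies in $B_k\setminus A_k$ or is within distance $\varepsilon$ of $\Gamma(A_k)\cup\Gamma(B_k)$. Lemma 3.1(ii) gives $|\omega_k|\le3/K+C\Lambda\varepsilon\le\theta/2$ for small $c_0$.

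Fix $0<\eta<\min\{1/K,c_1\varepsilon^d\}$. We measure the distance between sets by the volume of their symmetric difference. The level sets of $y$ are nested and therefore form a totally bounded family. The sets $\{y>t\}$ with $|\{y=t\}|=0$ are dense in this family, so finitely many of them form an $\eta/2$-net. For each such $t$, we have $\{u>t\}\to\{y>t\}$ as $\|u-y\|_2\to0$. Since $\alpha_2\|u-y\|_2^2\le\gamma_n$, we can choose $\bar\gamma$ so that every level set of $y$ is within distance $\eta$ of a level set of $u$.

Apply Lemma 3.2 to $u$ and $y$, with the thresholds $\inf\{t:|\{a>t\}|\le k/K\}$ for $0<k<K$ and $a\in\{u,y\}$. There are at most $2K$ layers. Fix a layer $(t,t')$ with truncation $T$. The measures of $\{u>t\}$ and $\{u\ge t'\}$ lie in a common interval $[\frac{k-1}K,\frac kK]$. Hence $A_k\subset\{u\ge t'\}\subset\{u>t\}\subset B_k$, and $Tu$ is constant on each cube $Q$ outside $\omega_k$.

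Likewise, the measures of $A^*=\{y\ge t'\}$ and $B^*=\{y>t\}$ lie in a common interval $[\frac{l-1}K,\frac lK]$. The level sets of $u$ approximating them are among those used to define $A_l$ and $B_l$. Thus $|A_l\setminus A^*|\le\eta$ and $|B^*\setminus B_l|\le\eta$.

If $\hat Q\subset A_l$, then $|\hat Q\setminus A^*|\le\eta$. For small $c_0$, Lemma 3.1(i) applies to $y$ with $r=\varepsilon$ and shows that $Q$ avoids $\Gamma(A^*)$. Hence $Q\subset A^*$. In the same way, $\hat Q\cap B_l=\emptyset$ implies $Q\cap B^*=\emptyset$. So $Ty$ is constant on each cube $Q$ outside $\omega_l$.

We conclude that $Ty-Tu\in W_{kl}$. By Lemma 3.2, one of the layers lowers the energy by at least $(J(u)-J^*)/(2K)$. □

**Remark 4.7.** Add to each iteration one correction in a uniformly random member of $\mathcal V$. By Theorem 4.3 the method then converges almost surely from every starting point. By Theorem 4.6 its asymptotic contraction factor is at most $1-c\theta$.

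## 5. Application to Finite Differences

Let $h=1/m$, where $m$ is a power of $2$. Let $X_h$ be the space of functions that are constant on the $N=m^d$ pixels, and assume $g_1,g_2\in X_h$. Let $\nabla_h$ be the forward difference gradient, whose components are set to zero where the forward neighbor is missing. We define $J_h$ on $X_h$ by replacing $TV$ in (2.1) with
$$
TV_h(u)=h^d\sum_x|\nabla_hu(x)| .
$$
For $h\le\varepsilon$, the spaces $V\cap X_h$ with $V\in\mathcal V$ have dimension at most $\theta N+\theta\varepsilon^{-d}\le2\theta N$.

We say that a family $\mathcal W$ of subspaces of $X_h$ *stalls* if the following happens for $\alpha_1=0$, $\alpha_2=\Lambda/2$ and some $g_2\in X_h$ with values in $[0,1]$: the constant $\frac12$ minimizes $J_h$ on $\frac12+W$ for every $W\in\mathcal W$, but not on $X_h$. In that case none of the algorithms of Section 2.2, run with $\mathcal W$, leaves this constant.

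Call a non-constant $\phi\in X_h$ *exposed* if there is $p\in X_h$ with $\|p\|_\infty\le\Lambda/4$ such that
$$
H(v):=TV_h(v)-\int pv\,dx\ge0\quad\text{for all }v\in X_h,
$$
with equality exactly for $v\in[0,\infty)\phi+\mathbb R1$.

**Lemma 5.1.** *Let $\mathcal W$ be finite. If some exposed $\phi$ lies in none of the spaces $W+\mathbb R1$, $W\in\mathcal W$, then $\mathcal W$ stalls.*

*Proof.* We may assume $\int\phi\,dx=0$. Put $g_2=\frac12+p/\Lambda+\eta\phi$ with small $\eta>0$. Then
$$
J_h(\tfrac12+v)-J_h(\tfrac12)=H(v)-\Lambda\eta\int\phi v\,dx+\frac\Lambda2\|v\|_2^2 ,
$$
which is negative for $v=\eta\phi$. The function $H$ is positively homogeneous, invariant under adding constants, and positive on the non-constant elements of $W+\mathbb R1$. By compactness, $H(v)\ge c_W\|v-\int v\,dx\|_2$ on $W$ for some $c_W>0$. For small $\eta$, the displayed difference is therefore non-negative on every $W\in\mathcal W$. □

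### 5.1. Anisotropic Differences

**Proposition 5.2.** *In the anisotropic case with $h\le\varepsilon$, Theorems 4.3 and 4.4 hold for $J_h$ and the spaces $V\cap X_h$, with the same constants.*

*Proof.* Here $J_h=J$ on $X_h$. Let $P_h$ denote averaging over pixels. It does not increase the fidelity, by Jensen's inequality. It does not increase $TV$ either, since
$$
h^{-1}\int_{\Omega\cap(\Omega-he_i)}|u(x+he_i)-u(x)|\,dx\le|D_iu|(\Omega).
$$
Also $P_hV\subset V\cap X_h$. Hence $\min J_h=J^*$, and for $u\in X_h$ every minimizer over $u+(V\cap X_h)$ is a minimizer over $u+V$. □

**Theorem 5.3.** *Consider the anisotropic case. For each $\vartheta_0\in(0,1)$ there is $c_2=c_2(d,\vartheta_0)>0$ with the following property. If $\Lambda\ge1/c_2$, $0<\vartheta\le\vartheta_0$ and $h\le c_2\vartheta/\Lambda$, then every family of fewer than*
$$
\exp\big(c_2\Lambda^d\vartheta^{1-d}\big)
$$
*subspaces of $X_h$ of dimension at most $\vartheta N$ stalls.*

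With $\vartheta=2\theta\le1/2$, this matches (2.2) and Proposition 5.2 up to the constant in the exponent.

*Proof. Step 1: exposed sets.* Let $\ell=\lceil8dm/\Lambda\rceil$. Call a pixel set $E$ *thick* if, on every grid line, all maximal runs on which $1_E$ is constant contain at least $\ell$ pixels. We claim that $1_E$ is exposed if $E$ is thick and both $E$ and its complement are non-empty and connected.

Along each grid line, define numbers $z$ on the edges between pixels as follows. Where $1_E$ jumps, $z$ equals the jump $\pm1$. At the two ends of the line, $z=0$. In between, $z$ is interpolated linearly. The jumps alternate in sign, so $|z|<1$ on all edges without a jump. Consecutive values differ by at most $2/\ell$. Therefore $p=\nabla_h^*z$ satisfies $\|p\|_\infty\le2dm/\ell\le\Lambda/4$.

Now $H(v)$ is a sum of non-negative edge terms. It vanishes exactly when $v$ is constant on $E$ and on its complement, and the first value is at least the second. This proves the claim.

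*Step 2: a comb with free corners.* Let $s\ge\ell$ be an integer, $P=s+2\ell$ and $q=\lfloor m/P\rfloor$. Divide the coordinate range $\{0,\dots,m-1\}$ into $q$ consecutive periods. Each period consists of a *wall run* of length $\ell$, a *core run* of length $s$, and a *gap run* of length $\ell$. The last gap run also absorbs the remainder. The pixels all of whose coordinates lie in core runs form $q^d$ *corner cubes* of side $s$.

Let $E_0$ be the union of three sets:

- the pixels with no coordinate in a gap run and at least one in a wall run;
- the *plates*, where $x_d$ is in a wall run and $x_1$ is not in the last gap run;
- the *spine* $\{x_1<\ell\}$.

Let $E$ arise from $E_0$ by adding, in each corner cube, a down-set for the coordinatewise order.

Outside the corner cubes, $1_E$ is constant along each run of each grid line. A line through a corner cube passes a wall run inside $E$, then an initial segment of the cube inside $E$, and then lies outside $E$ up to the end of the next gap run. So $E$ is thick.

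A pixel of $E$ outside the spine reaches a plate within $E$ by decreasing $x_d$, and the plates meet the spine. So $E$ is connected. The pixels with $x_1$ in the last gap run form a connected subset of the complement. Any other pixel of the complement reaches this subset by increasing $x_d$ to a gap run and then increasing $x_1$. So the complement is connected, and $1_E$ is exposed.

*Step 3: parameters.* Put $\vartheta_1=(1+\vartheta_0)/2$, and fix an integer $L$ with $(L/(L+2))^d>\vartheta_1$. Let
$$
b=\max\{1,\lfloor1/(4(d-1)!\,\vartheta)\rfloor\}.
$$
For small $c_2$ we have $b\le\ell$, so we can take for $s$ a multiple of $b$ in $[L\ell,(L+1)\ell]$. Then, again for small $c_2$, the corner cubes contain at least $\vartheta_1N$ pixels, and $q\ge c'\Lambda$. Here and below, $c'>0$ depends only on $d$ and $\vartheta_0$.

Divide each corner cube into $b^d$ equal subcubes, indexed by $a\in\{0,\dots,b-1\}^d$, and keep those with $\sum_ia_i=b-1$. At least $b^{d-1}/(d-1)!$ subcubes are kept in each corner cube. Pixels in different kept subcubes of the same corner cube are incomparable.

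Let $B_1,\dots,B_R$ be all kept subcubes, so that $R\ge c'\Lambda^d\vartheta^{1-d}$. If $4(d-1)!\,\vartheta\le1$, they contain at least $4\vartheta\vartheta_1N\ge2\vartheta N$ pixels. Otherwise $b=1$, and they contain at least $\vartheta_1N$ pixels. In both cases, for small $c_2$,
$$
\vartheta N+1\le(1-c')\sum_j\#B_j. \tag{5.1}
$$

*Step 4: a random set.* Independently choose a uniform pixel $x^j\in B_j$ and a fair bit $\sigma_j$ for each $j$. In each corner cube, take the down-set consisting of all pixels strictly below one of its $x^j$, together with those $x^j$ for which $\sigma_j=1$. By incomparability, $x^j\in E$ if and only if $\sigma_j=1$.

Let $W$ be a subspace of dimension at most $\vartheta N$. There is a set $S$ of at most $\vartheta N+1$ pixels such that the elements of $W+\mathbb R1$ are determined by their values on $S$. Condition on all $x^j$ and on the bits $\sigma_j$ with $x^j\in S$. This fixes $1_E$ on $S$, so at most one choice of the remaining bits gives $1_E\in W+\mathbb R1$. With $\pi_j=\#(S\cap B_j)/\#B_j$, we obtain from (5.1) that
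$$
\mathbb P(1_E\in W+\mathbb R1)\le\mathbb E\,2^{-\#\{j:\,x^j\notin S\}}=\prod_{j=1}^R\Big(1-\frac{1-\pi_j}2\Big)\le e^{-c'R/2}.
$$
If the family has fewer than $e^{c'R/2}$ members, some $1_E$ avoids all the spaces $W+\mathbb R1$. Lemma 5.1 finishes the proof. □

The stalling point is always the same constant. Hence the bound also applies to rules that choose the subspaces from the current iterate alone. In particular, for large $\Lambda$ some safeguard such as that of Remark 4.7 is needed on a grid. The theorem concerns exact convergence, and the error at the stalling point may be small.

### 5.2. Isotropic Differences

With the Euclidean norm, $TV_h$ is the discretization used in [13]. It has no coarea formula, and this changes the answer.

**Theorem 5.4.** *Consider the isotropic case with $d=2$, $m\ge16$ and $\Lambda\ge C$. Then every finite family of subspaces of $X_h$ of dimension at most $N/3$ stalls.*

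*Proof.* Index the pixels by $0\le i,j<m$. Put $i_0=7m/8$ and
$$
\tau_j=h\max\{0,\min\{j+1,\ 3m/4-j\}\}\in[0,1).
$$
Define $\phi(i,0)=1$ for $i>i_0$ and $\phi(i,0)=0$ otherwise, and set
$$
\phi(i,j+1)=\phi(i,j)+\tau_j\big(\phi(i+1,j)-\phi(i,j)\big), \tag{5.2}
$$
where the difference is zero in the last column. The horizontal differences of $\phi$ obey the same averaging recursion. They are therefore positive on
$$
A=\{(i,j):\ i_0-\min\{j,3m/4\}\le i\le i_0\}
$$
and zero elsewhere. On $A$, the gradient $\nabla_h\phi$ is a positive multiple of $(1,\tau_j)$. Off $A$, it vanishes.

Let $\zeta_i=1$ for $m/8\le i\le7m/8$, and let $\zeta_i$ decrease linearly to $0$ at $i=0$ and $i=m-1$. Put $z(i,j)=\zeta_i(1,\tau_j)/(1+\tau_j^2)^{1/2}$ on $A$, and multiply this expression by $1-h$ off $A$. Then $|z|<1$ off $A$, and $\|\nabla_h^*z\|_\infty$ is bounded by an absolute constant.

Let $U$ be the space of all $v$ with $\nabla_hv=0$ off $A$. Suppose $v\in U$ and $\nabla_hv$ is parallel to $z$ on $A$. Then $v$ satisfies (5.2), and its row $j=0$ can jump only at $i_0$. So this linear system on $U$ has the two-dimensional solution space spanned by $\phi$ and $1$.

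For $\phi'\in U$ close to $\phi$, let $z'=\nabla_h\phi'/|\nabla_h\phi'|$ on $A$ and $z'=z$ off $A$. Small perturbations cannot increase the dimension of a kernel. Hence the corresponding system for $z'$ has the solution space spanned by $\phi'$ and $1$. It follows that $\phi'$ is exposed, with $p=\nabla_h^*z'$.

The space $U$ contains the indicator of every pixel that lies in $A$ together with its left and lower neighbors. Thus
$$
\dim U\ge\sum_{j=1}^{m-1}\min\{j,3m/4\}>N/3+1 .
$$
So each $W+\mathbb R1$ meets $U$ in a proper subspace. Finitely many such subspaces cannot cover a neighborhood of $\phi$ in $U$, and Lemma 5.1 applies. □

For the family $\mathcal V$, this obstruction disappears under refinement.

**Theorem 5.5.** *Assume (A), and consider the isotropic case with $d\ge2$ and $h\le\varepsilon^2/9$. Let $u\in X_h$ with $J_h(u)\le B$. Let $G_h$ be the largest decrease of $J_h$ obtained from $u$ by a correction in one of the spaces $V\cap X_h$, $V\in\mathcal V$. Then*
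$$
J_h(u)-\min J_h\le C\theta^{-3}G_h+C'\sqrt h,
$$
*where $C'$ depends only on $d,\theta,\Lambda,B$. In particular, if $J_h(u^{(0)})\le B$, the greedy algorithm satisfies*
$$
J_h(u^{(n)})-\min J_h\le(1-c\theta^3)^n\big(J_h(u^{(0)})-\min J_h\big)+C'\sqrt h .
$$

The proof repeats Section 4.1 with consistency errors and is given in Appendix B.

## 6. Conclusion

For $L^1$-$L^2$-TV denoising under (A), primal subspace correction admits a global, mesh-independent convergence theory, in $BV$ and on anisotropic grids. The subspaces must be able to follow the level lines of the solution. A fixed family achieves this only if it is exponentially large, which explains why small splittings fail for some data. Near the solution, a few subspaces adapted to the iterate are enough. For isotropic differences, our family converges up to an error that vanishes with the mesh size.

Some questions remain open. We do not know whether the cyclic algorithm converges linearly, nor the sharp number of subspaces for $\theta<\Lambda^{-d}$. Non-local operators inside the $L^1$-term are not covered.

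## Appendix A. Proof of Lemma 3.1

Let $T$ be truncation to $[t,t+\eta]$. By the coarea formula, $|Da|=|DTa|+|D(a-Ta)|$ as measures. Testing (3.3) with $b+a-Ta$ shows that $Ta$ satisfies (3.3). By homogeneity, so does $a_\eta=(Ta-t)/\eta$, which takes values in $[0,1]$.

Take $b=0$ and $\psi=\min\{1,\operatorname{dist}(\cdot,\Sigma)/\delta\}$, and let $\delta\to0$. This gives $|Da_\eta|(\Omega\setminus\Sigma)\le\kappa+C/\rho$. Also $|Da_\eta|(\Sigma)\le C/\rho$, and $1/\rho\le4\kappa$. Letting $\eta\to0$ and using lower semicontinuity, we see that for $E=\{a>t\}$ the function $1_E$ satisfies (3.3) and $TV(1_E)\le C\kappa$. The set $\{a\ge t\}$ is treated with the interval $[t-\eta,t]$.

(i) For $s<r$ let $f(s)=|E\cap Q_s(x)|>0$. In (3.3) take $b=1_{E\setminus Q_s(x)}$ and a cutoff equal to $1$ near the closure of $Q_s(x)$. For a.e. $s$ this gives $|D1_E|(Q_s(x))\le f'(s)+\kappa f(s)$. By the relative isoperimetric inequality in $\Omega$,
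$$
cf^{1-1/d}\le TV(1_{E\cap Q_s(x)})\le2f'+\kappa f\le2f'+2\kappa s\,f^{1-1/d}.
$$
For small $c_1$ the last term is absorbed. Hence $(f^{1/d})'\ge c$ and $f(r)\ge cr^d$. The same argument applies to the complement of $E$.

(ii) If $r>c_1/\kappa$, the total number $r^{-d}$ of cubes obeys the bound. Otherwise, at most $Cr^{1-d}/\rho\le C\kappa r^{1-d}$ cubes lie within distance $4r$ of $\Sigma$. Each remaining cube in question is within distance $2r$ of a point $x$ to which (i) applies. The relative isoperimetric inequality in the box $Q_r(x)$ gives $|D1_E|(Q_r(x))\ge cr^{d-1}$. These boxes have bounded overlap, and $TV(1_E)\le C\kappa$. This proves (ii). □

## Appendix B. Proof of Theorem 5.5

Put $\eta=\sqrt h$. Let $S$ be the convolution of the even, $2$-periodic extension of a function with a standard mollifier of radius $\eta$, and let $R=P_hS$. We need the following consistency estimates, which are of the kind proved in [23]. For $a\in BV(\Omega)$ and $b\in X_h$,
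$$
TV(Sb)\le(1+C\eta)TV_h(b),\qquad TV_h(Ra)\le(1+C\eta)TV(a). \tag{B.1}
$$

For the first estimate, note that $Db$ consists of face measures. Move the mass of each face to the center of the pixel to whose forward gradient it belongs, and do the same in the reflected copies. The resulting vector measure has mass $TV_h(b)$ per copy of $\Omega$. The displacement is at most $h$, so the mollification changes by at most $C(h/\eta)TV_h(b)$ in $L^1(\Omega)$.

For the second estimate, let $f=Sa$. Each non-zero component of $\nabla_hP_hf$ is an average of the corresponding derivative of $f$ over two adjacent pixels. Hence
$$
TV_h(P_hf)\le\|\nabla f\|_1+Ch\|\nabla^2f\|_1\le(1+Ch/\eta)TV(a).
$$

We also have $\|Sa-a\|_1+\|Ra-a\|_1\le C\eta\,TV(a)$ and $TV(b)\le\sqrt d\,TV_h(b)$. Since $S$ and $R$ are contractions in $L^2$, expanding the square in the fidelity yields
$$
J(Sb)\le J_h(b)+C\Lambda\eta\,TV_h(b),\qquad J_h(Ra)\le J(a)+C\Lambda\eta\,TV(a). \tag{B.2}
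$$

Below, $O(\eta)$ denotes a term bounded by $C'\eta$. Let $\tilde u$ and $y$ be as in Section 4.1 for the continuous energy $J$. Put $\hat u=R\tilde u$, $e=\hat u-u$ and $D_h=J_h(u)-J_h(\hat u)$. Comparing $\tilde u$ with $Su$ and using (B.2), we get
$$
\min J_h\ge J^*-O(\eta),\qquad \|\hat u-\tilde u\|_1=O(\eta),\qquad D_h\ge\mu\|e\|_1-O(\eta).
$$
Testing (4.1) with $Sa$ shows that every $a\in X_h$ with $TV_h(a)\le C'$ satisfies
$$
J_h(\hat u)-O(\eta)\le J(\tilde u)\le J_h(a)+\mu\|a-\hat u\|_1+O(\eta). \tag{B.3}
$$
In particular, $J_h(\hat u)=J(\tilde u)+O(\eta)$.

We sample cutoffs at the pixel centers and weight each pixel term of $J_h$ accordingly. The discrete product rule reads
$$
\nabla_{h,i}\big(\psi a+(1-\psi)b\big)=\psi\nabla_{h,i}a+(1-\psi)\nabla_{h,i}b+(\nabla_{h,i}\psi)\,(a-b)(\cdot+he_i).
$$
It gives the analogue of (3.1). Since $\sum_j|\nabla_{h,i}\chi_j|\le2/\rho$, the computation (4.6) yields $D_h\le CG_h/\theta+O(\eta)$.

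Take $V,w,\psi$ from Lemma 4.2, and put $\hat w=Rw$. Because $\eta+2h\le\varepsilon$, we have $\hat w\in V\cap X_h$, and $\nabla_h\hat w=0$ wherever $\psi<1$. Also $2\alpha_2|\hat w|\le4\mu$. By (B.2), (B.3) and (4.2),
$$
J_h(\hat u+\hat w)-J_h(\hat u)\le-\frac\theta5\big(J(\tilde u)-J^*\big)+O(\eta).
$$
Inequalities (4.3) and (4.5) hold for $J_h,u,\hat u,\hat w$ by the same arguments as before. Inequality (4.4) holds up to $O(\eta)$, by (B.3) with $a=\psi u+(1-\psi)\hat u$. The correction $\hat w+\psi e\in V\cap X_h$ therefore shows that
$$
\frac\theta5\big(J(\tilde u)-J^*\big)\le G_h+\frac C\varepsilon\|e\|_1+O(\eta)\le\frac{CG_h}{\theta^2}+O(\eta).
$$
Finally, $J_h(u)-\min J_h\le D_h+J(\tilde u)-J^*+O(\eta)$, which gives the first assertion. The second follows by iteration. □
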